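# Uniformly Accurate Multi-step Models of Unstable Analytic Systems with Additive Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step model predicts the outcome of a whole action sequence. Such models were proposed as a remedy for compounding error, but in an unstable system the multi-step map is itself exponentially sensitive, and it is unclear whether it can be learned efficiently. We show that it can for a class of deterministic systems: the unknown part is an analytic function of the position, and each position coordinate has an unconstrained additive input. Episodes start from one unknown state, and positions are read with noise. In fixed dimension, with finitely many other actions, a number of episodes and operations polynomial in the horizon $H$ yields a model that is accurate on *every* action sequence that keeps the position in a given box. No stability is assumed. In high dimension, given known analytic features closed under shifts, an efficient agent can follow any infinite list of target paths in the box, open-loop, using polynomially many training episodes in total. In contrast, learning from $k$-step experience can require $\Omega(4^{H-k})$ samples.

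## 1 Introduction

A model-based agent learns how its environment responds to actions and then plans with what it has learned. Planning places a heavy demand on the model. The planner searches over action sequences and returns the one that looks best, so accuracy on typical sequences does not protect it.

The main obstacle is compounding error. If the dynamics can stretch distances by a factor $L>1$, a one-step error can grow by a factor of order $L^H$ over $H$ steps [Asadi et al., 2018]. Asadi et al. [2019] proposed the multi-step model $\mathrm{M}^3$, which is trained on the outcomes of action sequences, and bounded its value error by the sum of its $h$-step errors. Their analysis averages over a fixed policy, and it takes one network class to fit every horizon with the same training error. It leaves open whether the $h$-step errors can be made small when the system is unstable.

Later work points in both directions. Long-horizon supervision helps in experiments [Li et al., 2026], and its benefits have been characterized for linear systems [Somalwar et al., 2026]. For chaotic systems, however, the multi-step loss can become exponentially rough as the horizon grows [Ribeiro et al., 2020; Aceituno et al., 2025]. Multi-step training might therefore just move the exponential cost from prediction to learning.

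We prove that this cost can be removed for a class that includes analytic maps with an additive input and force-driven mechanical systems such as the pendulum. We assume deterministic analytic dynamics, an unconstrained additive input on every coordinate that enters the nonlinearity, and a repeatable start. The agent never observes a state exactly. We obtain three results.

- In fixed dimension, with finitely many other actions, the agent learns in polynomial time a model that is accurate on all action sequences that keep the position in a given box (Theorem 1). This one model supports near-optimal planning in the box for every Lipschitz reward.
- In any dimension, given known shift-closed analytic features, the agent can follow an infinite adversarial list of target paths in the box with polynomially many training episodes in total (Theorem 2).
- Experience limited to $k$ steps at a time can require $\Omega(4^{H-k})$ samples, whatever the algorithm (Theorem 3).

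We know of no earlier guarantee that is polynomial in $H$ and holds for all such action sequences in an unstable nonlinear system observed with noise.

The idea is to use compounding as a measuring device. A model error matters only if some action sequence amplifies it. The agent finds such a sequence and stops it when the error is large enough to measure but still almost linear in the parameters. The technical work is to show that such an experiment exists, can be found quickly, and can be run without knowing the state.

## 2 Background and Notation

### 2.1 Systems and Episodes

The state is $s_t\in\mathbb R^m$. Its first $d$ coordinates form the *position* $q_t=Cs_t$. At step $t$ the agent chooses an action $a_t\in\mathcal A$ and an input $u_t\in\mathbb R^d$, and

$$s_t=As_{t-1}+f(q_{t-1},a_t)+C^\top u_t.\tag{1}$$

The matrix $A$ is known and has operator norm at most one. The function $f$ is unknown. It may have large slope, so the system may be unstable or chaotic.

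With $m=d$ and $A=0$, this is an arbitrary map with an additive input. With $m=2d$ and $A(q,q')=(q',0)$, it becomes

$$q_t=f_1(q_{t-1},a_t)+f_2(q_{t-2},a_{t-1})+u_t.$$

This form includes the Hénon map and the usual discretization of a unit mass with an unknown force field and unknown linear friction.

Every episode starts from the same unknown state $s_0$, with $q_0\in Q:=[-1,1]^d$. The agent plays $h\le H$ steps and receives the reading $q_h+\xi$. The noise is fresh in each episode, with independent, centered, $\sigma$-sub-Gaussian coordinates. We take the known bound $\sigma$ to be at least one.

### 2.2 Analyticity

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $K\subset\mathbb R^d$, let $K_\rho\subset\mathbb C^d$ be the set of points within distance $\rho$ of $K$ in the maximum norm $|\cdot|_\infty$.

**Definition 1.** Let $L\ge1\ge\rho>0$. A function is *$(L,\rho)$-analytic on $K$* if it is holomorphic on a neighborhood of $K_\rho$, is real at real points, and has norm at most $L$ on $K_\rho$.

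Our high-dimensional result uses features.

**Definition 2.** Functions $\phi(\cdot,a)$ with values in $\mathbb C^{m\times p}$, each $(L_0,\rho_0)$-analytic on $Q$, are *shift-closed features* for $f$ if every $c\in Q$ has a real vector $\theta_c$, with $\|\theta_c\|\le1$, such that

$$f(c+x,a)=\phi(x,a)\theta_c\quad\text{for all }a\text{ and all real }x\in Q_{\rho_0}.$$

After scaling, examples are sine and cosine pairs with arbitrary frequencies, all monomials up to a fixed degree, and unions of these families.

### 2.3 Transition-Model Notation

Since the start is fixed, we omit it from the arguments of the model.

| | Meaning | Learned counterpart |
|---|---|---|
| $\mathbf a_h$ | the plan $\langle(a_1,u_1),\dots,(a_h,u_h)\rangle$ | |
| $T_h(\mathbf a_h)$ | the position $q_h$ reached by $\mathbf a_h$ | $\widehat T_h(\mathbf a_h)$ |
| $V(\mathbf a_H)$ | the return $\sum_{h=1}^H R(T_h(\mathbf a_h),a_h,u_h)$ | $\widehat V(\mathbf a_H)$, using $\widehat T_h$ |

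Running time counts operations on real numbers. The upper bounds take $0<\epsilon\le\rho_0/4$ and $0<\delta<1$, where $\rho_0$ is the radius of analyticity of $f$ or $\phi$. We set $K:=(1+\rho_0/4)Q$.

## 3 A Multi-step Model That Measures Its Own Errors

The agent first builds a reference trajectory. Fix $\bar a\in\mathcal A$. For $t=1,\dots,H$, it plays $(\bar a,\bar u_1),\dots,(\bar a,\bar u_{t-1}),(\bar a,0)$ for

$$n_0=\lceil8d\sigma^2\epsilon^{-2}\log(6dH/\delta)\rceil$$

episodes, and sets $\bar u_t$ to minus the average reading. Let $\bar s_t$ and $\bar q_t$ be the states and positions of the resulting plan. By the sub-Gaussian tail bound, with probability at least $1-\delta/3$ we have $\|\bar q_t\|\le\epsilon/2$ for all $1\le t\le H$. We condition on such a reference.

The relative state $z_t=s_t-\bar s_t$ satisfies $z_0=0$ and

$$z_t=Az_{t-1}+F_t(Cz_{t-1},a_t)+C^\top(u_t-\bar u_t),\tag{2}$$

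where $F_t(x,a)=f(\bar q_{t-1}+x,a)-f(\bar q_{t-1},\bar a)$. Only $F_1(0,a)$ is ever used, so we redefine $F_1(x,a):=F_1(0,a)$.

Although $s_t$ is never known exactly, $z_t$ can be. Following the reference and adding $x$ to its $t$-th input gives exactly $z_t=C^\top x$. Also, subtracting a fresh reading of the reference from a reading of $q_t$ gives an unbiased reading of $Cz_t$.

The agent models (2) using known $m\times P$ matrices $\Phi_t(\cdot,a)$, each $(L,\rho)$-analytic on $K$. They will be chosen so that some real $\theta^\star$ with $\|\theta^\star\|\le1$ satisfies

$$\|F_t(x,a)-\Phi_t(x,a)\theta^\star\|\le\Delta\quad\text{for all }t,a\text{ and real }x\in K_\rho.\tag{3}$$

It stores an estimate $\hat\theta$, initially $0$, and a matrix $\Gamma=U^\top U$, initially $I$. The model is (2) with $F_t$ replaced by $\widehat F_t=\Phi_t\hat\theta$. Its state is $\hat z_t$, and its prediction is $\widehat T_h=C\hat z_h$.

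A *path* is a list $x=(x_1,\dots,x_H)\in K^H$ with actions $a_1,\dots,a_H$, which we suppress. We always set $x_0=0$. A *window* is a pair $(k,h)$ with $1\le k\le h\le H$. Its *proper subwindows* are the other pairs $(j,t)$ with $k\le j\le t\le h$. Define

$$A_t(x)=A+\partial\widehat F_t(x_{t-1},a_t)\,C,\qquad G_{k,h}(x)=CA_h(x)\cdots A_{k+1}(x)\,\Phi_k(x_{k-1},a_k)\,U^{-1},$$

where $\partial$ is the derivative in the position. The matrix $G_{k,h}$ describes how uncertainty about step $k$ affects position $h$. It is holomorphic in $x$ and depends only on $x_{k-1},\dots,x_{h-1}$.

To *run* a window, the agent puts both the system and the model at $z_{k-1}=C^\top x_{k-1}$. For $t=k,\dots,h$, it plays $a_t$ and the input that brings the model's position to $x_t$. It then takes an unbiased reading $y$ of $Cz_h$. This costs two episodes.

**Definition 3.** Fix $r,\beta,\eta>0$. A window is *calm at $x$* if $\|G_{j,t}(x')\|\le\beta$ for every proper subwindow $(j,t)$ and every complex $x'$ with $|x'-x|_\infty\le r$. A *probe* is a path $x$ and a window $(k,h)$ that is calm at $x$ and has $\|G_{k,h}(x)\|>\eta$.

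Given a probe, one of the sums $\sum_{j=k}^hG_{j,h}(x)$ and $\sum_{j=k+1}^hG_{j,h}(x)$ has norm above $\eta/2$, because their difference is $G_{k,h}(x)$. The agent runs the corresponding window, which is also calm. Let $J$ be that sum multiplied on the right by $U$. The agent updates, in this order,

$$\Gamma\leftarrow\Gamma+wJ^\top J,\qquad\hat\theta\leftarrow\hat\theta+w\Gamma^{-1}J^\top(y-x_h).\tag{4}$$

Section 5 sets the parameters and explains how to find probes.

## 4 Prediction and Value-Function Error Bounds

Our main result assumes only analyticity of $f$. Proofs are collected in the Appendix.

**Theorem 1.** Consider system (1) with $\mathcal A$ finite and each $f(\cdot,a)$ $(L_0,\rho_0)$-analytic on $Q$, for known $L_0,\rho_0$. Let $\ell=\log(3H|\mathcal A|\sigma/(\epsilon\delta))$. There is an algorithm that, with probability at least $1-\delta$, uses at most

$$c\,(H|\mathcal A|\ell)^{O(d)}\,\sigma^2/\epsilon^2\ \text{ episodes}\qquad\text{and}\qquad c\,(H|\mathcal A|\ell)^{O(m)}\,\sigma^2/\epsilon^2\ \text{ operations},$$

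where $c=c(m,L_0,\rho_0)$, and returns a model with

$$\|\widehat T_h(\mathbf a_h)-T_h(\mathbf a_h)\|\le\epsilon.$$

The bound holds simultaneously for all $h\le H$ and all plans whose true positions before step $h$ lie in $Q$. It also holds for all plans whose predicted positions before step $h$ lie within $\epsilon$ of $Q$.

This includes plans with $u\equiv0$. Inputs used during training thus also give a model of the system under its discrete actions alone. Because the bound is uniform, a planner confined to the box cannot exploit the model.

**Corollary 1.** On the event of Theorem 1, the following holds without further interaction. Let $R$ be any reward that is Lipschitz in the position, and let $\mathcal P$ be any set of plans. Suppose $\hat{\mathbf a}$ maximizes $\widehat V$ among the plans in $\mathcal P$ whose predicted positions stay within $\epsilon$ of $Q$. Then

$$V(\hat{\mathbf a})\ge V(\mathbf a)-2\,\mathrm{Lip}(R)H\epsilon$$

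for every $\mathbf a\in\mathcal P$ whose true positions stay in $Q$.

The bounds in Theorem 1 are exponential in the dimension. With features, we can avoid this by treating tasks as they arrive. A *task* is a list of actions $a_1,\dots,a_H$ and targets $g_1,\dots,g_H\in Q$. A *solution* is a list of inputs that, played open-loop with these actions, gives $\|q_t-g_t\|\le\epsilon$ for all $t$.

**Theorem 2.** Consider system (1) with known shift-closed features and any action set. There is an algorithm that, with probability at least $1-\delta$, solves every task in an infinite, adaptively chosen sequence, and whose *total* number of training episodes is at most

$$\mathrm{poly}\big(d,p,H,L_0,1/\rho_0,\sigma,1/\epsilon,\log(1/\delta)\big).$$

It may run training episodes after seeing a task. Its time on task $i$ is polynomial in these quantities, $m$, and $\log i$, counting each evaluation of $\phi$ or $\partial\phi$ at a complex point as one operation.

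A single task can be solved by repetition, as the reference trajectory was. The point of Theorem 2 is that all but polynomially many tasks are solved with no practice.

Short experience cannot give such a guarantee, even with exact resets and feedback at test time.

**Theorem 3.** Let $q_t=2q_{t-1}+\theta+u_t$ and $q_0=0$, with unknown $\theta\in\{0,\,3\epsilon/(2^H-1)\}$, noise $N(0,\sigma^2)$, and $\epsilon\le\sigma/10$. An agent runs $N$ adaptive experiments of at most $k\le H$ steps each, from states of its choice, and reads every step. It then plays one $H$-step episode, in which it may use the readings as feedback. If it achieves $|q_H|\le\epsilon$ with probability at least $3/4$ for both values of $\theta$, then

$$N\ge4^{H-k}\,\frac{\sigma^2}{14\epsilon^2}.$$

## 5 Analysis of Generalization Error

Given $r\le\rho/2$ and $M,B\ge1$, set

$$\Lambda=1+\frac{8L}{\rho},\qquad\eta=\min\Big\{\frac{\epsilon}{16HM},\ \frac{r}{150H^2\Lambda M^2\sqrt{PB}}\Big\},\qquad\beta=M\eta,$$

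$$w=\frac1{4\sigma^2PB},\qquad n=\frac{8PB}{w\eta^2},\qquad b=\frac{50H^2\Lambda\beta^2}{r}.$$

These choices give $4H\beta\le\min\{r,\epsilon/4\}$ and $b\le\beta\le1$. Throughout this section we assume

$$B\ge2\log(3/\delta),\qquad B\ge\log\big(1+(n+1)H^2\Lambda^{2H}\big),\qquad\Lambda^H\Delta\le\beta^2.\tag{5}$$

The compounding factor $\Lambda^H$ affects $B$ only through its logarithm.

Call the estimate *valid* if $\|U(\theta^\star-\hat\theta)\|\le3$. Our first lemma says that a calm window yields an almost linear measurement.

**Lemma 1.** Suppose the estimate is valid and $(k,h)$ is calm at $x$. Let $J=\sum_{j=k}^hG_{j,h}(x)U$. Running the window gives $\|Cz_t-x_t\|\le4H\beta$ for $k\le t<h$, and

$$\|Cz_h-x_h-J(\theta^\star-\hat\theta)\|\le b.$$

If also $\|G_{k,h}(x)\|\le\beta$, then $\|Cz_h-x_h\|\le4H\beta$. The endpoint $x_h$ need not lie in $K$.

Each measurement has bias of order $\eta^2$, and there will be order $\eta^{-2}$ of them. Their combined effect is of order $\eta$, which is small enough for the next result.

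**Lemma 2.** With probability at least $1-\delta/3$, as long as every update uses a probe, the estimate remains valid and there are at most $n$ updates. The probes may be chosen adaptively.

It remains to find probes. For polynomial features we search over all paths.

**Lemma 3.** Suppose $\mathcal A$ is finite, each $\Phi_t(\cdot,a)$ has degree at most $D$ in each coordinate, and $r=1/(3dHD^2)$. Let $\gamma_{k,h}$ be the maximum of $\|G_{k,h}\|$ over all paths.

(a) We have $\|G_{k,h}(x')\|\le\frac32\gamma_{k,h}$ at every complex $x'$ within distance $r$ of a path.

(b) A path with $\|G_{k,h}(x)\|\ge\gamma_{k,h}/(4\sqrt P)$ can be found in $\mathrm{poly}(P,|\mathcal A|)\,\big(2mHD\log(3P|\mathcal A|)\big)^{O(m)}$ operations.

In high dimension we instead search near the current task. Let $\rho=\rho_0/2$ and set

$$\varsigma=\frac{\epsilon}{4\sqrt d},\qquad\tau=6BH^2,\qquad r_1=\frac{\varsigma}{dH\tau^2},\qquad r=\frac{r_1}{BdH}.\tag{6}$$

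For $Z$ uniform on $\{z\in\mathbb C^{dH}:|z|_\infty\le r_1\}$, define

$$\psi_{k,h}(x)=\log\max\{1,\|G_{k,h}(x)\|/\eta\},\qquad\bar\psi_{k,h}(x)=\mathbb E\,\psi_{k,h}(x+Z).$$

**Lemma 4.** Assume (6) and a valid estimate.

(a) For every path $x$ and complex $x'$ with $|x'-x|_\infty\le r$, we have $\psi_{k,h}(x')\le\bar\psi_{k,h}(x)+1$.

(b) Fix a task with targets $g$, and let $x$ be uniform on $g+[-\varsigma,\varsigma]^{dH}$. With probability at least $1/2$, all windows satisfy $\bar\psi_{k,h}(x)\le\psi_{k,h}(x)+1$.

Part (a) lets the agent certify calmness by sampling. Part (b) shows that the certificate is often available after a small random change of the targets.

## 6 Discussion

Our model has separate parameters for each step and is trained on multi-step outcomes, but internally it consumes its own predictions. In our setting, therefore, multi-step supervision is what removes the exponential cost, and recursion does no harm. This agrees with the experiments of Li et al. [2026].

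The guarantees are idealized. The polynomials have high degree, inputs are applied exactly, and there is no process noise. Some such exactness is unavoidable: in Theorem 3, an unrecorded disturbance of size $2^{-H}$ at the first step changes the open-loop outcome by a constant.

Earlier finite-sample results for nonlinear systems address different settings. They assume stability [Foster et al., 2020; Sattar and Oymak, 2022], observe states exactly [Kakade et al., 2020; Mania et al., 2022], or predict the next observation from recent ones [Dogariu et al., 2025].

Several of our ingredients are known. Horbelt and Timmer [2003] observed that chaos can make parameter estimates exponentially precise. Growing windows appear in data assimilation [Pires et al., 1996]. Rollout lengths have been chosen from local instability [Nayanananda and Xie, 2026] and from model uncertainty [Zymla et al., 2026]. Our reference trajectory is a simple case of iterative learning control [Arimoto et al., 1984].

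Update (4) is incremental Gauss–Newton [Bertsekas, 1996], and we analyze it with the confidence bound and determinant argument of Abbasi-Yadkori et al. [2011]. The form of Theorem 2 follows "knows what it knows" learning [Li et al., 2008]. Lemma 3(b) adapts the moment method of Blondel and Nesterov [2005]. The use of subharmonicity for matrix products goes back to Herman [1983].

## 7 Conclusion

For analytic systems of the form (1) in fixed dimension, with finitely many actions and a repeatable start, noisy episodes suffice to learn in polynomial time a multi-step model that is accurate on every plan that stays in the box. One-step experience can require exponentially many samples for the same purpose.

## 8 Future Work

Our proofs need an additive input on every coordinate that enters the nonlinearity. They do not cover underactuated systems such as Acrobot, or inputs with a state-dependent gain. It would be valuable to know whether controllability is enough. Another question is whether shift-closure can be removed from Theorem 2.

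## 9 Appendix

### 9.1 Proofs

Since $\Gamma\succeq I$, a valid estimate has $\|\hat\theta\|\le4$. Cauchy's estimate then bounds the operator norm of $\partial\widehat F_t$ by $8L/\rho$ on $K_{\rho/2}$. For positions in this set, it follows that

$$\|A_t\|_{\rm op}\le\Lambda,\qquad\|G_{k,h}\|\le\|G_{k,h}U\|\le\Lambda^H.\tag{7}$$

**Proof of Lemma 1.** Put $v=U(\theta^\star-\hat\theta)$, so that $\|v\|\le3$.

For $k\le j\le h$ and $\lambda\in[0,1]$, define a hybrid trajectory with the same start and inputs as the run. It uses $F_t$ for $t<j$, uses $(1-\lambda)\widehat F_j+\lambda F_j$ at step $j$, and uses $\widehat F_t$ for $t>j$. Call its positions $x^{j,\lambda}_t$, and set $x^{j,\lambda}_t=x_t$ for $t<k$. Then $x^{k,0}=x$ up to step $h$, we have $x^{j,1}=x^{j+1,0}$, and $x^{h,1}$ is the true run.

Suppose all hybrids are within $r$ of $x$ before step $t$. Then they are defined at step $t$. For $j\le t$, the chain rule, (3) and (7) give

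$$\frac{\partial x_t^{j,\lambda}}{\partial\lambda}=G_{j,t}(x^{j,\lambda})\,v+e,\qquad\|e\|\le\Lambda^H\Delta\le\beta^2.\tag{8}$$

For $j>t$ the derivative is zero.

If $t<h$, calmness bounds (8) by $4\beta$. Integrating along the chain of hybrids gives $\|x_t^{j,\lambda}-x_t\|\le4H\beta\le r$. By induction this holds for all $t<h$, which proves the first claim.

At $t=h$, integrating (8) gives

$$\|Cz_h-x_h-J(\theta^\star-\hat\theta)\|\le H\beta^2+3\sum_{j=k}^h\sup_\lambda\|G_{j,h}(x^{j,\lambda})-G_{j,h}(x)\|.$$

The matrices on the right depend only on positions before step $h$. By the Schwarz lemma on complex lines, a holomorphic map bounded by $\beta'$ on the polydisc of radius $r$ about $x$ changes by at most $2\beta'|x'-x|_\infty/r$ between $x$ and $x'$. Each term with $j>k$ is therefore at most $8H\beta^2/r$.

For $j=k$, expand the product of the matrices $A_t$:

$$G_{k,h}=CA^{h-k}\Phi_k(x_{k-1},a_k)U^{-1}+\sum_{t=k}^{h-1}CA^{h-1-t}\,\partial\widehat F_{t+1}(x_t,a_{t+1})\,G_{k,t}.$$

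The first term is the same on all hybrids, since they share $x_{k-1}$. By calmness, the sum is bounded by $H\Lambda\beta$ on the polydisc. So the term $j=k$ is at most $8H^2\Lambda\beta^2/r$. The total is at most

$$H\beta^2+24H^2\beta^2/r+24H^2\Lambda\beta^2/r\le b.$$

Finally, if $\|G_{k,h}(x)\|\le\beta$, then $\|Cz_h-x_h\|\le3H\beta+b\le4H\beta$. ∎

**Proof of Lemma 2.** We stop the process if the estimate becomes invalid or a non-probe is proposed. Write the $j$-th reading as

$$y_j-x_h=J_j(\theta^\star-\hat\theta_{j-1})+e_j+\xi_j,$$

where $\xi_j$ is the difference of two noise vectors. Lemma 1 gives $\|e_j\|\le b$. Unrolling (4) gives

$$\Gamma_i(\hat\theta_i-\theta^\star)=-\theta^\star+w\sum_{j\le i}J_j^\top e_j+w\sum_{j\le i}J_j^\top\xi_j.\tag{9}$$

We use Theorem 1 of Abbasi-Yadkori et al. [2011]. Let $X_j$ be predictable vectors, let $\zeta_j$ be conditionally $\sigma'$-sub-Gaussian scalars, and let $\Sigma_i=I+\sum_{j\le i}X_jX_j^\top$. The theorem states that, with probability at least $1-\delta'$, for all $i$,

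$$\Big\|\sum_{j\le i}\zeta_jX_j\Big\|_{\Sigma_i^{-1}}^2\le\sigma'^2\big(\log\det\Sigma_i+2\log(1/\delta')\big),$$

where $\|y\|_\Sigma^2=y^\top\Sigma y$. Apply it to the rows of $\sqrt wJ_j$ and the coordinates of $\sqrt w\,\xi_j$, with $\sigma'^2=2w\sigma^2$ and $\delta'=\delta/3$. We work on the resulting event.

Consider update $i\le n+1$, and suppose all earlier estimates were valid. By (7), $\|J_j\|\le H\Lambda^H$ for $j\le i$. Hence (5) gives $\log\det\Gamma_i\le PB$. We bound the three terms of (9) in the $\Gamma_i^{-1}$ norm.

- The first is at most $1$, since $\Gamma_i\succeq I$.
- The second is at most $\sqrt{wi}\,b$, since $w\sum_jJ_j^\top J_j\preceq\Gamma_i$. This is at most $3\sqrt{PB}\,b/\eta\le1$, by the choice of $\eta$.
- The square of the third is at most $2w\sigma^2(PB+B)\le1$.

Thus estimate $i$ is valid.

Each update has $\|JU^{-1}\|>\eta/2$. It therefore raises $\log\det\Gamma$ by at least $\log(1+w\eta^2/4)\ge w\eta^2/8$. This gives $iw\eta^2/8\le PB$, that is, $i\le n$. In particular, update $\lfloor n\rfloor+1$ cannot occur. ∎

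**Proof of Lemma 3.** Markov's inequality states that a polynomial of degree $D$ satisfies $\max|g'|\le D^2\max|g|$ on any interval of length at least two. It extends to vector-valued polynomials by applying linear functionals.

Now let $g$ have degree at most $D$ in each variable on a product of such intervals. Repeated use of the inequality gives $\max\|\partial^\nu g\|\le D^{2|\nu|}\max\|g\|$. By Taylor's formula, for $x$ in the product and complex $z$,

$$\|g(x+z)-g(x)\|\le\big(e^{D^2\sum_i|z_i|}-1\big)\max\|g\|.\tag{10}$$

Each position occurs in only one factor of $G_{k,h}$. So, for fixed actions, $G_{k,h}$ has degree at most $D$ in each of at most $dH$ variables. For $|z|_\infty\le r$, the right side of (10) is at most $(e^{1/3}-1)\gamma_{k,h}\le\gamma_{k,h}/2$. This proves (a).

For (b), take a grid $\mathcal X\subset K$ of size at most $(4/r)^d$ that comes within $r$ of every point of $K$. By the same estimate, some grid path has $\|G_{k,h}\|\ge\gamma_{k,h}/2$. One of the columns of that matrix has norm at least $\gamma_{k,h}/(2\sqrt P)$.

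A column is determined by a sequence of independent choices. At step $k$ we choose a position (zero if $k=1$), an action and a column index, which give a vector $y\in\mathbb R^m$. At each later step we choose a position and an action, which give $A_t$. There are at most $\mathcal N=P(|\mathcal X||\mathcal A|)^H$ sequences.

Let $\kappa$ be the least positive even integer with $\kappa\ge\log_2\mathcal N$. Define $W_h(y)=\|Cy\|^\kappa$. For $t=h,\dots,k+1$, let $W_{t-1}(y)$ be the average of $W_t(A_ty)$ over the choices at step $t$. These are polynomials of degree $\kappa$ in $m$ variables. Each has at most $(\kappa+1)^m$ coefficients, so they can be computed in the stated time.

Make the choices from step $k$ onward, maximizing $W_t$ at step $t$. The final value is at least the average over all sequences, which is at least the maximum divided by $\mathcal N$. Taking $\kappa$-th roots loses a factor of at most two. ∎

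**Proof of Lemma 4.** Fix a window and drop its subscripts. The logarithm of the norm of a holomorphic map is subharmonic on every complex line, and so is its maximum with zero. Thus $\psi$ is continuous and subharmonic on complex lines. By (5), (7) and $n\ge\eta^{-2}$, we have $0\le\psi\le B$ for positions in $K_{\rho/2}$. All points below lie in this domain, since they are within $2r_1\tau\le\rho/2$ of a path.

(a) The sub-mean inequality, applied in each coordinate, gives $\psi\le\bar\psi$. Shifting a disc of radius $r_1$ by $r$ changes its uniform law by at most $r/r_1$ in total variation. Hence

$$\psi(x')\le\bar\psi(x')\le\bar\psi(x)+BdHr/r_1=\bar\psi(x)+1.$$

(b) Fix $Z=Z'+iZ''$, with $Z'$ and $Z''$ real. The function $\zeta\mapsto\psi(x+Z'+\zeta Z'')$ is subharmonic on the upper half-disc of radius $\tau$. Let $\omega$ be the harmonic measure of this half-disc seen from $i$. It gives mass $\frac4\pi\arctan(1/\tau)\le2/\tau$ to the circular arc. Therefore

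$$\psi(x+Z)\le\int_{-\tau}^{\tau}\psi(x+Z'+\zeta Z'')\,\omega(d\zeta)+\frac{2B}{\tau}.$$

Inside the integral, the shift of $x$ is real and at most $2r_1\tau$ in each coordinate. It changes the law of $x$ by at most $dHr_1\tau/\varsigma=1/\tau$ in total variation. Taking expectations over $x$ and then over $Z$ gives

$$\mathbb E[\bar\psi(x)-\psi(x)]\le\frac{3B}{\tau}=\frac1{2H^2}.$$

The difference is nonnegative, so it exceeds one with probability at most $1/(2H^2)$. A union bound over at most $H^2$ windows completes the proof. ∎

**Proof of Theorem 1.**

*Features.* Because $\|\bar q_t\|\le\rho_0/8$ for $t\ge1$, each $F_t(\cdot,a)$ is $(2L_0,\rho_0/2)$-analytic on $K$. Expand it in the tensor Chebyshev basis of $K$, and keep degrees at most $D$ in each coordinate. Use separate coefficients for each step, action and output coordinate. Then $P=H|\mathcal A|m(D+1)^d$. Set $\rho=1/(dD^2)$.

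The set $K_{\rho_0/2}$ contains a product of Bernstein ellipses of some parameter $\varrho>1$ that depends only on $\rho_0$. We apply the standard coefficient bound [Trefethen, 2013, Theorem 8.1] in each variable. It shows that a coefficient of multi-degree $\nu$ is at most $2^{d+1}L_0\varrho^{-|\nu|}$ in absolute value.

The corresponding basis polynomial is at most $\varrho^{|\nu|/2}$ in modulus on the product of ellipses of parameter $\sqrt\varrho$. That product contains $K_\rho$ once $D$ is large. The truncation error on $K_\rho$ is thus at most $\Delta=c_1e^{-c_0D}$, where $c_0,c_1>0$ depend only on $m,L_0,\rho_0$.

Scale the basis by $2^{d+1}L_0\sqrt P$, so that $\|\theta^\star\|\le1$. By (10), each retained basis polynomial has modulus at most $e$ on $K_\rho$ before scaling. So (3) holds with $L=2^{d+1}eL_0P$.

*Parameters.* Take $r=1/(3dHD^2)$, $M=6\sqrt P$, and $B=D=\lceil c_2H\ell\rceil$. The logarithms of $\Lambda$, $1/\beta$ and $n$ are all $O(\ell+\log c_2)$, with constants independent of $c_2$. The conditions in (5) therefore ask only that $B$ and $c_0D$ exceed a quantity of order $H(\ell+\log c_2)$. They hold for a large enough $c_2=c_2(m,L_0,\rho_0)$.

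*Algorithm.* For every window, compute the path given by Lemma 3(b). Call the window *large* if $\|G_{k,h}\|>\eta$ on this path. A window that is not large has $\gamma_{k,h}\le4\sqrt P\eta$. By Lemma 3(a), it has $\|G_{k,h}\|\le\beta$ within distance $r$ of every path.

It follows that a shortest large window, with its computed path, is a probe. The agent updates on it and repeats until no window is large.

With probability at least $1-\delta$, the reference is accurate and the event of Lemma 2 holds. The algorithm then stops after at most $n$ updates, with a valid estimate. It uses at most $Hn_0+2n$ episodes, where $n=32\sigma^2P^2B^2/\eta^2$. Substituting the parameters and using Lemma 3(b) gives both resource bounds.

*Accuracy.* At termination, every window is calm at every path and has $\|G_{k,h}\|\le\beta$ there. Take a plan with predicted positions $x_t$, and suppose $x_1,\dots,x_{h-1}\in K$. Playing it is the same as running the window $(1,h)$ along $x$. Lemma 1 gives

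$$\|q_h-x_h\|\le\|\bar q_h\|+\|Cz_h-x_h\|\le\epsilon/2+4H\beta\le\epsilon.$$

Every real point within $\epsilon$ of $Q$ lies in $K$, so this covers the condition on predicted positions. If instead the true positions lie in $Q$, the same inequality shows by induction on $t$ that the predicted positions before step $h$ lie in $K$. ∎

**Proof of Corollary 1.** By Theorem 1, the predicted positions of $\mathbf a$ stay within $\epsilon$ of $Q$. Hence $\widehat V(\hat{\mathbf a})\ge\widehat V(\mathbf a)$. The theorem also gives $|V-\widehat V|\le\mathrm{Lip}(R)H\epsilon$ for both plans. ∎

**Proof of Theorem 2.**

*Features and parameters.* Shift-closure gives

$$F_t(x,a)=\big(\phi(x,a)-\phi(0,\bar a)\big)\theta_{\bar q_{t-1}},$$

with $x$ replaced by $0$ when $t=1$. Stack the $H$ parameter vectors, divide by $\sqrt H$, and multiply the features by $\sqrt H$. Then (3) holds with $P=Hp$, $L=2\sqrt HL_0$, $\rho=\rho_0/2$ and $\Delta=0$.

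Take $M=e^4$, take $r$ from (6), and let

$$B=\big\lceil c_2H\log\big(3dpHL_0\sigma/(\rho_0\epsilon\delta)\big)\big\rceil.$$

As in the previous proof, (5) holds for a large absolute constant $c_2$. The number $n$ is polynomial in the stated quantities.

*One search.* Given the current task, draw $x$ as in Lemma 4(b). Let $(k,h)$ be a shortest window with $\|G_{k,h}(x)\|>\eta$. If there is none, let $(k,h)=(1,H)$. In either case, every proper subwindow has $\psi_{j,t}(x)=0$.

Estimate $\bar\psi_{j,t}(x)$ to within one for each proper subwindow, by sampling $Z$. Accept the draw if all the estimates are at most two. Otherwise draw again.

Suppose the estimates have the required accuracy. Every draw satisfying the conclusion of Lemma 4(b) is then accepted. For any accepted draw, Lemma 4(a) gives $\psi_{j,t}\le4$ on the polydisc of radius $r$ for each proper subwindow. Thus $(k,h)$ is calm at $x$.

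If $\|G_{k,h}(x)\|>\eta$, we have a probe. The agent updates and searches again for the same task. Otherwise $(k,h)=(1,H)$, and the agent outputs the inputs that steer the model along $x$. By Lemma 1,

$$\|q_t-g_t\|\le\|\bar q_t\|+\|Cz_t-x_t\|+\|x_t-g_t\|\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon4=\epsilon.$$

*Probability and cost.* Allow the $j$-th search $\lceil\log_2(12j^2/\delta)\rceil$ draws. While the estimate $\hat\theta$ is valid, some draw satisfies the conclusion of Lemma 4(b), except with probability $\delta/(12j^2)$. Since $0\le\psi\le B$, Hoeffding's inequality shows that $O(B^2\log(3Hj/\delta))$ samples per average make all averages in that search accurate, with the same failure probability. These bounds hold conditionally on the past, so the tasks may be adaptive.

Summing over $j$, the searches fail with probability at most $\delta/3$. The reference and Lemma 2 each add $\delta/3$. Outside these events, every output is a solution and there are at most $n$ updates in all. The total number of episodes is at most $Hn_0+2n$. Task $i$ takes at most $n+1$ searches, each of index at most $i+n$, which gives the running time. ∎

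**Proof of Theorem 3.** From the same start and under the same inputs, the two systems differ after $t$ steps by

$$3\epsilon\,\frac{2^t-1}{2^H-1}\le3\epsilon\,2^{t-H}.$$

Consider the full transcript of choices and readings. By the chain rule for relative entropy, each experiment contributes at most

$$\frac{9\epsilon^2}{2\sigma^2}\sum_{t\le k}4^{t-H}\le\frac{6\epsilon^2}{\sigma^2}\,4^{k-H}$$

to the divergence between its two laws. The test episode contributes at most $6\epsilon^2/\sigma^2\le0.06$.

At step $H$ the systems differ by $3\epsilon$, so no list of test inputs succeeds in both. The two transcript laws must therefore have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. Hence $6N\epsilon^24^{k-H}/\sigma^2\ge0.44$, which gives the claim. ∎
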